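# Identify the Local Causal Network around Almost Every Target in Random Linear Models with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery usually relies on conditional independencies, and hidden confounders or measurement errors can destroy all of them. We show that in large random linear networks the covariance matrix still determines most of the local structure. The network has $p$ variables, each choosing between $2$ and $d$ parents uniformly among its predecessors, and its coefficients and error variances are generic. We compare it with every linear model that has the same covariance matrix and at most $D$ terms in each equation, counting observed variables and uncorrelated hidden sources. Here $d$ and $D$ are fixed, and the competing model may be cyclic or unfaithful.

If the competing model has no more directed edges than the network, it has the same parents and coefficients at all but $(\log p)^{O(1)}$ variables. Thus a sparsest model recovers the local network around almost every target, to any fixed depth, despite boundedly many hidden confounders per variable and independent measurement errors. Without the restriction on the number of edges, indirect causes are still preserved approximately. For almost every target, each ancestor up to a fixed depth lies within distance $2\log_2 D$ of an ancestor in the competing model. The order $\log D$ cannot be improved. These are identification results, and we give no efficient algorithm or sample size bound.

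**Keywords:** Causal network, Local structural learning, Hidden confounder, Measurement error, Identifiability

## 1. Introduction

An investigator often wants only the direct and indirect causes of one target variable. Zhou et al. (2010) showed how to learn the network around a target to a given depth $k$, provided that the causal network is faithful to the observed distribution. Their weakest results were on a data set with added noise, which they suspected had not been fully filtered out. Other local algorithms were given by Wang et al. (2014) and Gupta et al. (2023). Recent ones allow latent variables together with selection bias (Li et al., 2026) or cycles (arXiv:2612.36205). All of them use conditional independencies. If every variable is confounded or measured with error, there need not be any.

For linear models, the covariance matrix contains further information. Foygel et al. (2012) and Barber et al. (2022) give criteria for identifying coefficients under confounding when the graph is known. Results for an unknown graph restrict the hidden structure:

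- Nowzohour et al. (2017) exclude confounding between a parent and its child.
- Frot et al. (2019) treat a few confounders that affect many variables.
- Zhang et al. (2017) treat measurement error without confounding.
- Ghassami et al. (2020) treat feedback without confounding.

The principle of choosing a sparsest model was studied by Raskutti and Uhler (2018) and, with latent variables, by Bernstein et al. (2020). These two works also use conditional independencies, and they identify Markov equivalence classes.

In this paper, we restrict only the number of terms in each equation. A hidden source may affect any number of variables, including a parent and its child. Throughout, the parameters of the given network are generic, while those of a competing model are arbitrary.

First, we prove a factorization theorem for networks without narrow bottlenecks. Apart from a term of bounded rank, each equation of a competing model is a combination of boundedly many equations of the network. Second, for random networks in which the number of parents lies between $2$ and $d$, a sparsest model has the correct directions and coefficients at all but polylogarithmically many variables. Third, in these networks every sparse model approximately preserves the indirect causes of almost every target, although it may deny all of the direct causes.

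Several ingredients have precedents. The factorization resembles the common factor ambiguity of autoregressive moving average models (Hannan, 1969). Our parameter count follows the proof that generic matrices are rigid (Valiant, 1977). The relation between ranks and disjoint paths is used as in Sullivant et al. (2010). Expansion has been used to identify sparse vectors, for example by Anandkumar et al. (2013). The main new step is Lemma 1, which shows that the distant ancestors of a few variables contribute a locally unconstrained block to their covariance matrix.

Section 2 defines the models and the learning procedure. Section 3 states the identification results, and Section 4 shows their limits. Section 5 concludes. All theorems are proved in the Appendix.

## 2. Learning a local structure from a confounded covariance matrix

Let $G$ be a directed acyclic graph on $V=[p]=\{1,\dots,p\}$. We write $Pa(u)$ for the parents of $u$, and $F(u)=Pa(u)\cup\{u\}$ for its family. The set $An(u)$ of ancestors includes $u$. This notation extends to sets by taking unions. Distance is measured in the skeleton of $G$. The *depth $k$ network* around $T$ in a graph is the subgraph induced by the nodes within distance $k$ of $T$ in that graph.

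Give each edge $u\to v$ a coefficient $A_{vu}=\beta_{uv}$, and set the other entries of $A$ to zero. Put $\Phi=(I-A)^{-1}$. The total effect $\Phi_{vu}$ is the sum, over directed paths from $u$ to $v$, of the products of their coefficients. We consider covariance matrices

$$\Sigma=\Phi\,\mathrm{diag}(\omega)\,\Phi^{\top}+\Sigma_0, \tag{1}$$

where all $\omega_u>0$ and $\Sigma_0$ is positive semidefinite. We call $\Sigma$ *generic for $G$* if

- the coefficients $\beta_{uv}$ are algebraically independent over $\mathbb Q$, and
- the variances $\omega_u$ are algebraically independent over the field generated by $\beta$ and the entries of $\Sigma_0$.

The main instance is a network with hidden confounders $\xi_0$ and measurement errors $\nu$:

$$X^*=AX^*+e+\Gamma_0\xi_0,\qquad X=X^*+\nu. \tag{2}$$

Only $X$ is observed. All coordinates of $e$, $\xi_0$ and $\nu$ are uncorrelated, $\mathrm{Var}(e_u)=\omega_u$, and $\mathrm{Cov}(\xi_0)=I$. For any fixed $\Gamma_0$ and $\mathrm{Cov}(\nu)$, the matrix $\mathrm{Cov}(X)$ is generic for Lebesgue almost all $(\beta,\omega)$.

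A *linear model* $H$ is a system

$$X=BX+\Gamma\xi,\qquad \mathrm{Cov}(\xi)=I,$$

where $B$ has zero diagonal and $C=I-B$ is invertible. The vector $\xi$ of hidden sources may have any length. The graph of $H$ has an edge $u\to v$ when $B_{vu}\ne0$, and it may contain cycles. We call $H$ a *$D$-sparse fit* of $\Sigma$ if

$$C\Sigma C^{\top}=\Gamma\Gamma^{\top} \tag{3}$$

and each row of the matrix $(B\ \ \Gamma)$ has at most $D$ nonzero entries. By (3), no row of $\Gamma$ is zero. Hence each row of $C$ has at most $D$ nonzero entries.

Suppose that in (2) each variable has at most $d$ parents and at most $q$ hidden confounders. Then

$$X=AX+e+\Gamma_0\xi_0+(I-A)\nu$$

is a $(2d+q+2)$-sparse fit with graph $G$. This suggests the following procedure.

**Algorithm 1: The depth $k$ network around $T$ in a sparsest fit**

*Part 1: Find a sparsest fit.*

1. Among all $D$-sparse fits of $\Sigma$, take one with the fewest directed edges. Break ties arbitrarily.

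*Part 2: Extract the local structure.*

2. Return its depth $k$ network around $T$, with directions and coefficients.

A fit uses at most $Dp$ sources, so Part 1 ranges over finitely many patterns of zeros. It is an exhaustive global search, and its purpose is to define what is identified.

**Example.** Let $T$ have parents $u$ and $w$ with coefficients $a$ and $b$. With measurement errors, its equation becomes

$$X_T=aX_u+bX_w+(e_T+\nu_T-a\nu_u-b\nu_w).$$

The error term is correlated with both parents, so regression does not recover $a$ and $b$.

Even without noise there are many sparse fits. Substituting $X=AX+e$ into itself gives

$$X=A^2X+(I+A)e.$$

In this fit the grandparents of $T$ are its direct causes, and its parents are merely confounded with it. The next section shows that such local rewriting is essentially the only freedom in a large random network.

## 3. Theoretical results for identification

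Let $b$ be a nondecreasing function from the nonnegative integers to themselves. We call $G$ *$b$-cohesive* if, for all disjoint sets $U,U',Z$,

$$Pa(U)\subseteq U\cup Z\ \text{ and }\ Pa(U')\subseteq U'\cup Z\quad\Longrightarrow\quad \min(|U|,|U'|)\le b(|Z|).$$

In words, a small set cannot cut two large groups off from all of their common ancestors. Some condition of this kind is needed for identification. For instance, an unconfounded directed path is fitted equally well by its reversal.

**Theorem 1** *For every $b$ and $D$ there is a number $L$ with the following property. If $G$ is $b$-cohesive, $\Sigma$ is generic for $G$, and $H$ is a $D$-sparse fit of $\Sigma$, then*

$$I-B=W(I-A)+E.$$

*Here each row of $W$ has at most $L$ nonzero entries, and $E$ has rank less than $2D$ and fewer than $2D^2$ nonzero columns.*

The number $L$ does not depend on $p$. No genericity, faithfulness or acyclicity is required of $H$.

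We apply Theorem 1 to random recursive networks (Devroye and Lu, 1995). Fix $d\ge2$ and integers $d_i\in[2,d]$. Independently for $i=1,2,\dots$, node $i$ chooses a uniformly random set of $\min(d_i,i-1)$ parents from $[i-1]$. Let $G_p$ be the graph on the first $p$ nodes. In the next two theorems $p\to\infty$. Implied constants may depend on $d$, $D$, $k$ and the realized sequence $(G_p)$, but not on $p$, $\Sigma$ or $H$.

**Theorem 2** *Fix $D$ and $k$. Almost surely, the following holds for every $\Sigma$ generic for $G_p$ and every $D$-sparse fit $H$ with no more directed edges than $G_p$. The matrices $A$ and $B$ differ in at most $(\log p)^{O(1)}$ rows. For all but $(\log p)^{O(1)}$ targets, $H$ and $G_p$ have the same depth $k$ network, including directions and coefficients.*

In particular, consider (2) on $G_p$ with generic parameters and at most $q$ hidden confounders per variable. For any fixed $D\ge 2d+q+2$, Algorithm 1 is correct for all but $(\log p)^{O(1)}$ targets. The confounders may be placed arbitrarily, and the measurement error variances need not be known.

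Theorem 2 relies on a preference for fewer edges. The next theorem drops this preference. For a fit $H$, put $\Theta=C^{-1}$, so that $\Theta_{Tv}$ is the response of $X_T$ to a unit shift in the equation of $v$. Let $\sigma_v^2$ be the variance of the error $(CX)_v$, and let $\lambda$ be the largest eigenvalue of the correlation matrix of these errors.

**Theorem 3** *There is $\gamma>0$, depending only on $d$, such that the following holds almost surely for fixed $D$ and $k$. Let $\Sigma$ be generic for $G_p$, let $H$ be any $D$-sparse fit, and put $r=2\log_2D$. There is an exceptional set of $O(p^{1-\gamma})$ nodes such that, whenever $u$ is not exceptional and is an ancestor of $T$ in $G_p$:*

*(a) some node within distance $r$ of $u$ is an ancestor of $T$ in $H$;*

*(b) if $N(u)$ consists of the nodes within distance $r$ of $u$ and their children in $H$, then*

$$\sum_{v\in N(u)}\sigma_v^2\,\Theta_{Tv}^2\ \ge\ \frac{\omega_u\Phi_{Tu}^2}{\lambda}.$$

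*All but $O(p^{1-\gamma})$ targets have no exceptional node within distance $k$.*

Theorem 3 has two readings. If $G_p$ is the truth, any sparse model that fits the covariance matrix approximately locates the indirect causes of most targets. Alternatively, $G_p$ may be the network suggested by the data, while the truth is a confounded, cyclic or unfaithful model $H$. Then the apparent causes of most targets lie near true ancestors, and (b) gives a lower bound on true effects.

## 4. The limits of identification

Neither the distance $r$ nor the exceptional set can be removed from Theorem 3.

**Theorem 4** *Let $\Sigma$ be generic for $G_p$ with $\Sigma_0=0$.*

*(a) Fix $D\ge2d^2$ and put $s=\lfloor\log_d(D/2)\rfloor$. There is an acyclic $D$-sparse fit $H$ such that, with probability tending to one, all but $o(p)$ targets $T$ have the following two properties. No parent of $T$ in $G_p$ is an ancestor of $T$ in $H$. Some ancestor of $T$ in $G_p$, at distance $\lfloor s/2\rfloor$ from $T$, is at distance at least $\lfloor s/2\rfloor$ from every ancestor of $T$ in $H$.*

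*(b) For any one target $T$, there is an acyclic $(2d+3)$-sparse fit in which $T$ has no parents.*

For fixed $d$, part (a) shows that the order $\log D$ is optimal. Part (b) shows that sparse confounding can explain away all causes of any chosen target. By Theorem 3, one fit cannot do so for a positive fraction of the targets.

For fixed $p$, the results are stable under small errors in $\Sigma$. Consider $D$-sparse models whose coefficients are bounded by a constant $M$ and which satisfy $|\det C|\ge1/M$. This class is compact. If the covariance matrices of such models converge to $\Sigma$, a subsequence with a fixed pattern of zeros converges to an exact fit. Hence every sufficiently accurate model in the class is close to an exact fit whose graph is a subgraph of its own. This argument gives no rate.

## 5. Conclusion

In large random linear networks with generic parameters, a sparsest fit identifies the local network around almost every target. This holds with boundedly many hidden confounders per variable and with measurement errors. Any fit with a bounded number of terms per equation still preserves the indirect causes of most targets, up to a distance logarithmic in that bound.

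The constant $L$ produced by our proof is very large, and the exceptional targets depend on the fit. Efficient local algorithms, sample size bounds and nonlinear models remain open.

## References

A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade. Learning linear Bayesian networks with latent variables. In *ICML*, 2013.

arXiv:2612.36205. Local constraint-based causal discovery in the presence of cycles and latent variables. Preprint, 2026.

R. F. Barber, M. Drton, N. Sturma, and L. Weihs. Half-trek criterion for identifiability of latent variable models. *Annals of Statistics*, 50:3174–3196, 2022.

D. I. Bernstein, B. Saeed, C. Squires, and C. Uhler. Ordering-based causal structure learning in the presence of latent variables. In *AISTATS*, 2020.

L. Devroye and J. Lu. The strong convergence of maximal degrees in uniform random recursive trees and dags. *Random Structures and Algorithms*, 7:1–14, 1995.

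R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40:1682–1713, 2012.

B. Frot, P. Nandy, and M. H. Maathuis. Robust causal structure learning with some hidden variables. *Journal of the Royal Statistical Society B*, 81:459–487, 2019.

A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *ICML*, 2020.

S. Gupta, D. Childers, and Z. C. Lipton. Local causal discovery for estimating causal effects. In *CLeaR*, 2023.

E. J. Hannan. The identification of vector mixed autoregressive-moving average systems. *Biometrika*, 56:223–225, 1969.

Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang, and F. Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.

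C. Nowzohour, M. H. Maathuis, R. J. Evans, and P. Bühlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electronic Journal of Statistics*, 11:5342–5374, 2017.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183, 2018.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38:1665–1685, 2010.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, pages 162–176, 1977.

C. Wang, Y. Zhou, Q. Zhao, and Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics and Data Analysis*, 77:252–266, 2014.

K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, and C. Glymour. Causal discovery in the presence of measurement error: Identifiability conditions. arXiv:1706.03768, 2017.

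Y. Zhou, C. Wang, J. Yin, and Z. Geng. Discover local causal network around a target to a given depth. *JMLR Workshop and Conference Proceedings*, 6:191–202, 2010.

## Appendix

We write $c_v$ for row $v$ of $C$, and $g_u$ for row $u$ of $I-A$. The support of $g_u$ is $F(u)$.

### A.1 Proof of Theorem 1

**Lemma 1** *For every $b$ and $n$ there is $L$ with the following property. Let $G$ be $b$-cohesive with algebraically independent coefficients. Let $Y\subseteq V$ with $|Y|\le n$, and put $x_u=(\Phi_{yu})_{y\in Y}$. Then there is a set $J\subseteq V$ such that:*

*(i) for all $a,a'\in J$, the matrix $x_ax_{a'}^{\top}+x_{a'}x_a^{\top}$ lies in $\mathrm{span}\{x_ux_u^{\top}:u\in V\}$;*

*(ii) if a real row vector $c$ is supported on $Y$ and $c\Phi$ vanishes on $J$, then $c\Phi$ has at most $L$ nonzero entries.*

**Proof** The *level* of $u$ is the number of nodes on a longest directed path ending at $u$. Let $V_j$ be the set of nodes of level at most $j$. The nodes of level $j+1$ have all their parents in $V_j$. By cohesion there are at most $2b(|V_j|)+1$ of them. Hence $|V_j|\le h(j)$, where

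$$h(0)=0,\qquad h(j+1)=h(j)+2b(h(j))+1.$$

Put $t=n(n+1)/2$, and define

$$j_0=0,\qquad j_s'=j_s+b(h(j_s)),\qquad j_{s+1}=j_s'+n+b(h(j_s')+n)+1.$$

Let $L=h(j_{t+1})$. If $V=V_{j_{t+1}}$, then $|V|\le L$ and we take $J=\emptyset$. Otherwise every level up to $j_{t+1}$ is nonempty.

The spaces $\mathcal T_s=\mathrm{span}\{x_ux_u^{\top}:u\notin V_{j_s}\}$ decrease with $s$ and have dimension at most $t$. So $\mathcal T_s=\mathcal T_{s+1}$ for some $s\le t$. For this $s$ put

$$U=V_{j_{s+1}}\setminus V_{j_s},\qquad J=V_{j_{s+1}}\setminus V_{j_s'}.$$

*Proof of (i).* Let $\mathbb F$ be the field generated by the coefficients of the edges whose tails lie outside $V_{j_{s+1}}$. The matrices spanning $\mathcal T_{s+1}$ have entries in $\mathbb F$. Its orthogonal complement among symmetric matrices therefore has a basis with entries in $\mathbb F$. Let $Q$ belong to this basis, and regard

$$f(a,a')=x_a^{\top}Qx_{a'}$$

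as a polynomial over $\mathbb F$ in the remaining edge coefficients.

For $y\in U$ we have $x_yx_y^{\top}\in\mathcal T_s=\mathcal T_{s+1}$, so $f(y,y)$ vanishes at the actual coefficients. These are algebraically independent over $\mathbb F$. Hence $f(y,y)$ is the zero polynomial.

Let $y\to z$ be an edge with $y\in U$. Since $\partial x_a/\partial\beta_{yz}=\Phi_{ya}x_z$, we have

$$\frac{\partial f(a,y)}{\partial\beta_{yz}}=f(a,z)+\Phi_{ya}\,f(z,y).$$

Taking $a=y$ gives $f(z,y)\equiv0$. Therefore, for every $a$,

$$f(a,y)\equiv0\quad\Longrightarrow\quad f(a,z)\equiv0. \tag{4}$$

Now let $a,a'\in J$. The sets $An(a)\setminus V_{j_s}$ and $An(a')\setminus V_{j_s}$ each have more than $b(h(j_s))$ nodes, and their outside parents lie in $V_{j_s}$. By cohesion they share a node $u$. The directed paths from $u$ to $a$ and to $a'$ lie in $U$.

Start from $f(u,u)\equiv0$ and apply (4) along one path. By symmetry of $f$, we can then apply it along the other. This gives $f(a,a')\equiv0$. Since this holds for every $Q$ in the basis, $x_ax_{a'}^{\top}+x_{a'}x_a^{\top}\in\mathcal T_{s+1}$.

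*Proof of (ii).* Let $Z$ be a smallest set of nodes meeting every directed path from $J$ to $Y$. Then $|Z|\le n$. Menger's theorem gives $|Z|$ disjoint directed paths from $J$ to $Y$, and we truncate them at $Z$.

Consider the minor of $\Phi$ whose rows are $Z$ and whose columns are the starting nodes of these paths. It is a nonzero polynomial, as one sees by setting all coefficients off the paths to zero. Hence the submatrix $\Phi_{Z,J}$ has rank $|Z|$.

Let $P$ be the set of nodes that have a directed path to $Y$ avoiding $Z$. Then $P\cap J=\emptyset$ and $Pa(P)\subseteq P\cup Z$. For $u\notin P$, split each path from $u$ to $y\in Y$ at its last node in $Z$. This gives

$$\Phi_{yu}=\sum_{z\in Z}M_{yz}\Phi_{zu},$$

where $M_{yz}$ is the sum over paths from $z$ to $y$ with no other node in $Z$. If $c\Phi$ vanishes on $J$, then $cM\Phi_{Z,J}=0$, and so $cM=0$. Thus $c\Phi$ is supported on $P$.

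The sets $P\setminus V_{j_s'}$ and $J\setminus Z$ are disjoint. Their outside parents lie in $Z\cup V_{j_s'}$, which is disjoint from both and has at most $h(j_s')+n$ nodes. The second set has more than $b(h(j_s')+n)$ nodes. By cohesion,

$$|P|\le h(j_s')+b(h(j_s')+n)\le h(j_{s+1})\le L.\qquad\blacksquare$$

**Proof of Theorem 1** Take $L$ from Lemma 1 with $n=2D^2$. Call a row vector $c$ *short* if $c\Phi$ has at most $L$ nonzero entries. We claim that any $2D$ rows of $C$ have a nontrivial short linear combination.

Suppose that some $2D$ rows do not. Let $Y$ be the union of their supports, so $|Y|\le n$. Let $C'$ be the matrix of these rows restricted to $Y$, and let $\Gamma'$ consist of the same rows of $\Gamma$. By Lemma 1(ii), the vectors $C'x_a$ with $a\in J$ span $\mathbb R^{2D}$. By Lemma 1(i), the matrices

$$S_u=(C'x_u)(C'x_u)^{\top},\qquad u\in V,$$

then span all symmetric matrices of order $2D$. Choose a basis $\{S_u:u\in V^*\}$, so that $|V^*|=2D^2+D$. Equations (1) and (3) give

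$$\sum_{u\in V^*}\omega_uS_u=\Gamma'\Gamma'^{\top}-C'(\Sigma_0)_{YY}C'^{\top}-\sum_{u\notin V^*}\omega_uS_u. \tag{5}$$

Let $\mathbb K$ be the field generated by $\beta$, the entries of $\Sigma_0$, and the $\omega_u$ with $u\notin V^*$. The chosen equations have at most $2D^2$ nonzero coefficients in $(B\ \ \Gamma)$. Solving (5) expresses each $\omega_u$, $u\in V^*$, rationally in these coefficients over $\mathbb K$. But these $2D^2+D$ variances are algebraically independent over $\mathbb K$. This contradiction proves the claim.

Take a maximal set $R_0$ of rows of $C$ with no nontrivial short combination. By the claim, $|R_0|<2D$. By maximality, every row can be written as $c_v=\ell_v+E_v$, where $\ell_v$ is short and $E_v$ lies in the span of $R_0$. For a row in $R_0$, take $\ell_v=0$. Let $W$ have rows $\ell_v\Phi$, and let $E$ have rows $E_v$. Then $C=W(I-A)+E$, with the stated bounds. $\blacksquare$

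### A.2 Properties of the random network

Call a subgraph *cyclic* if its skeleton is connected and contains a cycle.

**Lemma 2** *There is $\gamma>0$, depending only on $d$, such that almost surely:*

*(a) there is one function $b$ for which every $G_p$ is $b$-cohesive;*

*(b) for each fixed $t$, only $(\log p)^{O(1)}$ nodes of $G_p$ lie in cyclic subgraphs with at most $t$ nodes;*

*(c) all degrees and all lengths of directed paths in $G_p$ are $O(\log p)$;*

*(d) every node of $G_p$ has $O(p^{1-2\gamma})$ ancestors.*

**Proof** The probability that $a$ given nodes are all parents of $i$ is at most $(2d/i)^a$. We also use the following consequence of summation by parts. If $1\le i_1<\dots<i_t$ and all tail sums $z_l+\dots+z_t$ are nonpositive, then

$$\prod_l i_l^{z_l}\le1. \tag{6}$$

Write $S(m)=\sum_{m<i\le p}1/i$.

*Proof of (b).* Fix a cyclic graph on $t$ ordered nodes with $e$ edges. Let $a_l$ edges have the $l$th node as their later endpoint. The last $t-l+1$ nodes touch at least $t-l+1$ edges. For $l>1$ this follows from connectedness, and for $l=1$ from the cycle. Apply (6) with $z_l=1-a_l$. The expected number of order-preserving copies of the graph inside $(m,p]$ is then at most

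$$(2d)^e\,S(m)^t/t!. \tag{7}$$

Take $m=0$, and apply Markov's inequality and the Borel–Cantelli lemma along $p=2^j$. The counts increase with $p$, so (b) follows.

*Proof of (c) and (d).* An out-degree is a sum of independent indicators with mean at most $2d\log p$. The degree bound follows from Chernoff's inequality and the Borel–Cantelli lemma.

The expected number of directed paths with $j$ edges inside $(m,p]$ that end at a given node is at most $(2dS(m))^j/j!$. This is at most $p^{-3}$ for large $p$ in two cases:

- $m=0$, and $j$ is a sufficiently large multiple of $\log p$;
- $m=\lceil p^{1-2\gamma}\rceil$ and $j=\lceil\frac12\log_dp\rceil$, where $\gamma\le1/4$ is sufficiently small in terms of $d$.

Almost surely no such path exists for large $p$. The first case completes (c). In the second case every node has at most $m+d^j$ ancestors, which gives (d).

*Proof of (a).* We use three steps.

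*Step 1.* Let $N\ge2$ and let $Y$ be a proper subset of $[N]$. Form its *closure* by adding, successively for $i>N$, each node all of whose parents already belong to the set. We show that the closure is almost surely finite.

Let $n_i$ be the number of its nodes in $[i]$, and put $\rho_i=n_i/i$. Node $i+1$ is added with conditional probability at most $\rho_i^2\le\rho_i$. So $n_i$ is dominated by the number of red balls in a Pólya urn that starts with at least one blue ball. Hence $\rho=\limsup\rho_i<1$ almost surely.

The process $n_i/\prod_{l=N}^{i-1}(1+\rho_l/l)$ is a nonnegative supermartingale, so it is almost surely bounded. Thus $n_i\le i^{\rho+o(1)}$. This forces $\rho=0$, and then $n_i\le i^{o(1)}$. Therefore $\sum_i\rho_i^2<\infty$. By the conditional Borel–Cantelli lemma, only finitely many nodes are added.

*Step 2.* For each $q$, there is almost surely an $N$ such that no set $U$ of $2q+1$ nodes beyond $N$ satisfies $|Pa(U)\setminus U|\le q$.

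Let $U=\{i_1<i_2<\cdots\}$ be such a set. Let $a_l$ count the outside parents whose first child in $U$ is $i_l$. Let $t$ be the first index with $a_1+\dots+a_t<t/2$. It exists and is at most $2q+1$. All tail sums of $(a_l-1/2)_{l\le t}$ are negative.

Node $i_l$ has at least $2-a_l$ parents among $i_1,\dots,i_{l-1}$ and their parents. Given the earlier choices, this has probability at most $\kappa\,i_l^{a_l-2}$, where $\kappa$ depends only on $d$ and $q$. By (6), the product of these bounds is at most $\kappa^t\prod_{l\le t}i_l^{-3/2}$. Sum over the finitely many choices of $(t,a_1,\dots,a_t)$ and over all indices beyond $N$. The result tends to zero as $N\to\infty$, which proves the assertion.

*Step 3.* Assume the conclusions of Steps 1 and 2 for all $N$, $Y$ and $q$. Fix $z$ and put $N_0=z+2$. Given $N_j$, let $K_j$ be the largest size of the closure of a proper subset of $[N_j]$. Choose $N_{j+1}>N_j$ by Step 2 with $q=K_j+z$.

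Let $U,U',Z$ satisfy the hypothesis in the definition of cohesion, with $|Z|\le z$. Some interval $(N_j,N_{j+1}]$ with $j\le z$ misses $Z$. Some node of $[N_j]$ lies outside $Z$, and by symmetry we may suppose that it also lies outside $U$. Then $(U\cup Z)\cap[N_j]$ is a proper subset of $[N_j]$, and its closure contains $U\cap[N_{j+1}]$. Hence $|U\cap[N_{j+1}]|\le K_j$.

Every initial segment of $U\setminus[N_{j+1}]$ therefore has at most $K_j+z$ outside parents. By Step 2, $|U\setminus[N_{j+1}]|\le2(K_j+z)$. Any nondecreasing $b$ with $b(z)\ge\max_{j\le z}(3K_j+2z)$ proves (a). $\blacksquare$

### A.3 Proofs of Theorems 2 and 3

Assume the conclusions of Lemma 2. Theorem 1 gives $C=W(I-A)+E$, with $L$ independent of $p$. Let $K$ index the nonzero columns of $E$.

Call $u$ *regular* if it is at distance more than $2L$ from $K$ and lies in no cyclic subgraph with at most $(d+1)L+3$ nodes. By Lemma 2(b,c), all but $(\log p)^{O(1)}$ nodes are regular.

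**Lemma 3** *Suppose that $u$ is regular and $W_{vu}\ne0$. Then:*

*(i) $c_v$ has at least $|F(u)|$ nonzero entries, with equality only if $c_v=W_{vu}g_u$;*

*(ii) $c_v$ has a nonzero entry at a node within distance $2\log_2D$ of $u$.*

**Proof** Join two nodes in the support of row $v$ of $W$ when their families intersect. Let $R$ be the component of $u$. Since $|R|\le L$, the set $F(R)$ lies within distance $2L$ of $u$, and so it misses $K$. Hence

$$c_v=\sum_{w\in R}W_{vw}\,g_w\quad\text{on }F(R). \tag{8}$$

The edges pointing into $R$ form a connected subgraph on $F(R)$, with at most $(d+1)L$ nodes. It is a tree because $u$ is regular. It contains neither node $1$ nor node $2$, since otherwise adding the triangle on $\{1,2,3\}$ would contradict regularity. Thus each node of $R$ has at least two parents, and

$$|F(R)|=1+\sum_{w\in R}|Pa(w)|.$$

Form a bipartite graph with an *equation vertex* for each $w\in R$ and a *variable vertex* for each $y\in F(R)$. Join them when $y\in F(w)$. This graph is connected and has $|R|+|F(R)|-1$ edges, so it is a tree. Its leaves are the variables that belong to exactly one family. By (8), every leaf is in the support of $c_v$.

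The equation vertex $w$ has degree $|Pa(w)|+1\ge3$. The number of leaves is therefore at least

$$2+\sum_{w\in R}(|Pa(w)|-1)\ \ge\ |F(u)|+|R|-1.$$

If $c_v$ has exactly $|F(u)|$ nonzero entries, then $R=\{u\}$ and its support is $F(u)$. This proves (i).

Root the tree at the equation vertex $u$, and let $F(u)$ be the first generation of variables. Generation $i$ lies within distance $2i-1$ of $u$ in $G_p$. Each variable that is not a leaf has at least two successors in the next generation.

Put $j=\lfloor\log_2D\rfloor$. If the first $j$ generations contained no leaf, the tree would have at least $3\cdot2^j>D$ leaves. But $c_v$ has at most $D$ nonzero entries. This proves (ii). $\blacksquare$

**Proof of Theorem 2** Since $C$ is invertible and $E$ has rank less than $2D$, the matrix $W$ has rank at least $p-2D$. A nonzero term of a nonzero minor gives an injection $\pi$, defined on at least $p-2D$ nodes, with $W_{v,\pi(v)}\ne0$.

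Let $V'$ be the set of $v$ for which $\pi(v)$ is defined and regular. Then $m=p-|V'|$ is at most $(\log p)^{O(1)}$. Let $V''$ be the set of $v\in V'$ for which $c_v$ is a multiple of $g_{\pi(v)}$. Write $e(\cdot)$ for the number of directed edges. Lemma 3(i) gives

$$e(H)\ \ge\ \sum_{v\in V'}|Pa(\pi(v))|+|V'\setminus V''|\ \ge\ e(G_p)-dm+|V'\setminus V''|.$$

Since $e(H)\le e(G_p)$, at most $(d+1)m$ nodes lie outside $V''$.

Let $v\in V''$. As $C_{vv}=1$, we have $v\in F(\pi(v))$. If $\pi(v)=v$, then $c_v=g_v$. Otherwise $v\to\pi(v)$ is an edge of $G_p$, and by injectivity $\pi(v)$ is not a fixed point of $\pi$. Iterating $\pi$ therefore follows a directed path until it leaves $V''$.

By injectivity, each node outside $V''$ ends at most one maximal path of this kind. By Lemma 2(c), each path has $O(\log p)$ nodes. Hence $c_v=g_v$ for all but $(\log p)^{O(1)}$ nodes $v$.

Mark each remaining node, together with its parents in $G_p$ and in $H$. An unmarked node has the same incident edges and coefficients in both graphs. By Lemma 2(c), only $(\log p)^{O(1)}$ targets lie within distance $k$ of a marked node. Every other target has the same depth $k$ network in both graphs. $\blacksquare$

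**Proof of Theorem 3** Call $u$ exceptional if it is not regular or belongs to $An(K)$. By Lemma 2(d), there are $O(p^{1-2\gamma})$ such nodes. By Lemma 2(c), only $O(p^{1-\gamma})$ targets lie within distance $k$ of them.

Let $u$ be nonexceptional. Since $u\notin An(K)$, column $u$ of $E\Phi$ vanishes. So column $u$ of $C\Phi$ equals column $u$ of $W$. Denote it by $w$. By Lemma 3(ii), $w$ is supported on $N(u)$. From $\Phi=\Theta C\Phi$ we obtain

$$\Phi_{Tu}=\sum_{v\in N(u)}\Theta_{Tv}w_v. \tag{9}$$

If $u\in An(T)$, then $\Phi_{Tu}\ne0$ by genericity. So $\Theta_{Tv}\ne0$ for some $v\in N(u)$.

The rows of $C$ indexed by the ancestors of $T$ in $H$ are supported on those ancestors. Thus $C$ is block triangular with respect to this set, and so is $\Theta$. It follows that $v$ is an ancestor of $T$ in $H$. Either $v$ or one of its parents in $H$ lies within distance $r$ of $u$. This proves (a).

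By (1), the matrix $C\Sigma C^{\top}-\omega_uww^{\top}$ is positive semidefinite. Rescaling $C\Sigma C^{\top}$ to a correlation matrix gives $\omega_u\sum_vw_v^2/\sigma_v^2\le\lambda$. The Cauchy–Schwarz inequality applied to (9) now gives (b). $\blacksquare$

### A.4 Proof of Theorem 4

*(a)* Take

$$B=A^s,\qquad \Gamma=(I+A+\dots+A^{s-1})\,\mathrm{diag}(\omega)^{1/2}.$$

Since $(I-A^s)\Phi=I+A+\dots+A^{s-1}$, this is an acyclic fit. Each equation has at most $1+d+\dots+d^s\le2d^s\le D$ terms. Every proper ancestor of $T$ in $H$ has a directed path to $T$ in $G_p$ with at least $s$ edges.

Call $T$ *bad* if such an ancestor is also joined to $T$ by a skeleton path with fewer than $s$ edges. Put $\theta=1/(8d)$ and $m=\lceil p^{1-\theta}\rceil$. By Lemma 2(c), only $o(p)$ targets lie within distance $s$ of $[m]$, and we discard them.

For any remaining bad target, the two paths form a cyclic subgraph inside $(m,p]$. If it has $t$ nodes, it has at most $t+s$ edges. The directed path visits its nodes in increasing order. So the ordered shape is determined by the positions of the nodes of the short path and by which of them lie on the directed path. This leaves at most $s(2t)^s$ possibilities. By (7), the expected number of remaining bad targets is at most

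$$\sum_t s(2t)^s(2d)^{t+s}\frac{(\theta\log p)^t}{t!}=O(p^{4d\theta})=O(\sqrt p).$$

By Markov's inequality, their number is $o(p)$ with probability tending to one. Discard them too, as well as the targets in cyclic subgraphs with at most $s+1$ nodes.

For a remaining target $T$, every proper ancestor in $H$ is at distance at least $s\ge2$ from $T$. In particular, none is a parent of $T$ in $G_p$. Follow parents in $G_p$ from $T$ for $\lfloor s/2\rfloor$ steps. The node reached is at distance exactly $\lfloor s/2\rfloor$ from $T$. By the triangle inequality, it is at least that far from every ancestor of $T$ in $H$.

*(b)* Write $e=(I-A)X$. Its coordinates are uncorrelated because $\Sigma_0=0$. Let $w_1<\dots<w_m$ be the proper ancestors of $T$, and put $\alpha_i=\mathrm{Cov}(e_{w_i},X_T)$. These numbers are nonzero by genericity. Define

$$\eta_T=X_T,\qquad \eta_{w_i}=e_{w_i}-\frac{\alpha_i}{\alpha_{i-1}}\,e_{w_{i-1}}\quad(i\ge2),$$

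and put $\eta_v=e_v$ for all other $v$. Each $\eta_v$ is $X_v$ minus a combination of at most $2d+1$ earlier variables. So $\eta=CX$ defines an acyclic graph in which $T$ has no parents.

The covariance matrix of $(\eta_T,\eta_{w_1},\dots,\eta_{w_m})$ is tridiagonal, and so its Cholesky factor is bidiagonal. The other coordinates of $\eta$ are uncorrelated with these and with each other. Hence two hidden sources per equation suffice, and the fit is $(2d+3)$-sparse. $\blacksquare$
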